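# Learning with Diverging Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained learning returns one dual variable per requirement, and its size is commonly read as a measure of difficulty. This reading rests on the existence of Lagrange multipliers. Yet, when a constraint asks a nonnegative loss to vanish, as in classwise interpolation and boundary value problems, multipliers typically do not exist and the dual variables diverge. In this work, we determine what they measure. For any problem definable in an o-minimal structure, which covers the usual neural networks, we prove that diverging dual ascent has a limiting direction that depends only on the problem, and that a scalar differential equation gives its growth. Neither convexity nor a constraint qualification is needed. For homogeneous networks with cross-entropy, the rescaled *squared* dual variables converge to the sensitivities of the minimum parameter norm to the class margins. For squared residuals, the *cubed* dual variables play the analogous role. In a high-dimensional linear model, these cubes consistently estimate the classwise test errors after an explicit correction, without which the ranking of the classes can be exactly reversed.

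## 1 Introduction

Machine learning systems are increasingly trained under explicit requirements. When these are posed as constraints and handled by dual ascent, their weights are learned along with the model [1, 2]. The weights are also informative. A Lagrange multiplier measures the sensitivity of the optimal value to its constraint, so dual variables are used to find difficult groups and samples [3, 4].

Barthakur and Chamon [1] extend this framework to equality constraints. In two of their three applications, they minimize the parameter norm subject to several nonnegative losses being zero. For classwise interpolation, they observe a correlation of about 0.89 between the dual variable of a class and its test error. They suggest multiplier sensitivity as a partial explanation.

That explanation cannot apply as it stands. A nonnegative loss has no negative values, so the regularity assumption behind both theorems of [1] fails for these problems. Typically there is no multiplier, and the dual iterates go to infinity. *What, then, do the dual variables measure?* It is not even clear that their ratios converge, or that they are independent of the step size and of the minimizers encountered during training.

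In this paper, we answer this question. We show that diverging dual iterates follow a ray determined by the problem alone, at an explicit speed (Theorem 3.1). We compute both for the two applications, obtaining a square-root law (Theorem 3.2) and a cube-root law (Theorem 3.3). For convex losses, the same laws hold when the minimization oracle is replaced by one gradient step (Section 4). Finally, we derive an asymptotically exact relation between dual variables and test errors (Section 5). Appendix A discusses earlier work.

## 2 Problem formulation

### 2.1 Zero-loss constraints

We fix the training data and consider the empirical problem

$$
\underset{\theta\in\Theta\subseteq\mathbb R^p}{\text{minimize}}\ F(\theta)\quad\text{subject to}\quad C_k(\theta)\le0\ \ (k\le I),\qquad C_k(\theta)=0\ \ (I<k\le K),\tag{P}
$$

where $F$ is bounded below. We call (P) a *zero-loss problem* if $C\ge0$ on $\Theta$. Our two main instances come from [1]. In both, $F(\theta)=\frac\alpha2\|\theta\|^2$ with $\alpha>0$.

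**Interpolating classifiers.** There are $K\ge2$ classes, and class $k$ has $n_k\ge1$ samples. For a model $f_\theta$ with values in $\mathbb R^K$, define the margins $m_{ij}(\theta)=f_\theta(x_i)_{y_i}-f_\theta(x_i)_j$ for $j\ne y_i$. The constraints are the classwise cross-entropies

$$
C_k(\theta)=\ell_k(m(\theta)),\qquad \ell_k(b)=\frac1{n_k}\sum_{i:y_i=k}\log\Big(1+\sum_{j\ne k}e^{-b_{ij}}\Big).\tag{P-CE}
$$

**Squared residuals.** The constraints are

$$
C_k(\theta)=\frac1{n_k}\|R_k(\theta)\|^2,\tag{P-SQ}
$$

where $R_k$ stacks the residuals of the $n_k$ samples in group $k$. In a boundary value problem, the groups are the differential equation, the boundary condition and the initial condition. In classification with the square loss, they are the classes.

### 2.2 Empirical dual formulation

Let $L(\theta,\gamma)=F(\theta)+\langle\gamma,C(\theta)\rangle$ and $q(\gamma)=\inf_\theta L(\theta,\gamma)$ for $\gamma\in\Gamma=\mathbb R_+^I\times\mathbb R^{K-I}$. Dual ascent [1, Algorithm 1] with step sizes $\eta_t>0$ and oracle tolerances $\varepsilon_t\ge0$ generates iterates such that

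$$
L(\theta_t,\gamma_t)\le q(\gamma_t)+\varepsilon_t,\tag{1}
$$

$$
\gamma_{t+1}=\Pi_\Gamma\big(\gamma_t+\eta_tC(\theta_t)\big),\tag{2}
$$

where $\Pi_\Gamma$ is the Euclidean projection. We write $\tau_t=\sum_{s<t}\eta_s$ and call the oracle *exact* if $\varepsilon_t=0$.

In a zero-loss problem, $q$ is coordinatewise nondecreasing, and iterates started at $\gamma_0\ge0$ can only increase. We therefore take $\Gamma=\mathbb R_+^K$ for these problems.

## 3 Limit of the dual variables

Our first assumption describes the case left out by the existing theory.

**Assumption 1.** The function $q$ is finite on $\Gamma$ and does not attain its supremum, which may be infinite.

The second excludes endless oscillation.

**Assumption 2.** $\Theta$, $F$ and $C$ are definable in an o-minimal structure on the real field.

The structure $\mathbb R_{\rm an,exp}$ contains semialgebraic functions, the exponential, and analytic functions restricted to compact boxes [5]. It thus covers networks built from affine maps, ReLU, tanh, pooling, normalization and softmax, as well as their derivatives. We mainly use the *monotonicity theorem*: a definable function of one variable is $C^1$ and monotone for all large arguments. In particular, it has a limit in $[-\infty,\infty]$.

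**Dual regularization path.** For $r>0$, let

$$
Q(r)=\max\{q(\gamma):\gamma\in\Gamma,\ \|\gamma\|\le r\}.
$$

Lemma B.1 shows that the maximizer is unique and equals $r\,u(r)$ for a unit vector $u(r)$. It also shows that $u^\star=\lim_{r\to\infty}u(r)$ exists and that $Q'>0$ on some half-line $[r_0,\infty)$. Define $\varphi$ by

$$
\varphi'(\tau)=Q'(\varphi(\tau)),\qquad\varphi(0)=r_0.\tag{3}
$$

This function increases to infinity with bounded derivative. Changing $r_0$ shifts time, which changes $\varphi$ only by a factor $1+o(1)$.

**Main result.** The pair $(u^\star,\varphi)$ is defined without reference to the algorithm, but it describes every run.

> **Theorem 3.1.** Let Assumptions 1 and 2 hold, and suppose that either
>
> (a) the problem is zero-loss and $\eta_t=\eta$ for an arbitrary $\eta>0$; or
>
> (b) $C$ is bounded, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
>
> Let the tolerances be bounded and satisfy $\sum_{s<t}\eta_s\varepsilon_s=o(\varphi(\tau_t)^2)$. Then, for every $\gamma_0\in\Gamma$ and all choices made by the oracle,
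> $$\gamma_t=\varphi(\tau_t)\,\big(u^\star+o(1)\big).\tag{4}$$

The proof is in Appendix B. The normalized dual variables are therefore a property of the problem, even if the oracle alternates forever between unrelated minimizers. In case (a), the average constraint violation is $(\gamma_t-\gamma_0)/(\eta t)$, so (4) also gives its exact asymptotics. We next identify $u^\star$ and $\varphi$ in the two applications.

**Cross-entropy.** Let $\Theta$ be a closed semialgebraic cone. Let $f_\theta(x)$ be continuous, semialgebraic and positively homogeneous of degree $H\ge1$ in $\theta$. A bias-free ReLU network of depth $H$ is an example. For positive margin targets $b=(b_{ij})$, define

$$
V(b)=\min\big\{\tfrac12\|\theta\|^2:\theta\in\Theta,\ m(\theta)\ge b\big\}.
$$

If some $\theta\in\Theta$ has all margins positive, then $V$ is finite and locally Lipschitz. We write $\partial V(\mathbf 1)$ for its Clarke subdifferential [6] at the all-ones vector.

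> **Theorem 3.2 (square-root law).** Consider (P-CE) for such a model, and suppose that some $\theta\in\Theta$ has all margins positive. Then Assumptions 1 and 2 hold. There is $a\in\partial V(\mathbf 1)$ such that every run with an exact oracle and constant step $\eta$ satisfies
> $$\lim_{t\to\infty}\frac{\gamma_{t,k}^2}{2\alpha\eta\,t\,(\frac12\log t)^{2/H-1}}=A_k:=\sum_{i:y_i=k}\ \sum_{j\ne k}a_{ij}.$$
> Moreover, $\sum_kA_k=2V(\mathbf 1)/H>0$.

The proof is in Appendix C. The sensitivity interpretation proposed in [1] is thus correct after two changes: the dual variable must be squared, and the perturbed quantity is the margin of the class. If $V$ is $C^1$ near $\mathbf 1$, then $A_k$ is the derivative of $V$ with respect to the margin required of class $k$. For linear models, $\partial V(\mathbf 1)$ is the set of dual solutions of the multiclass hard-margin support vector machine (SVM). Then $A_k$ is the total weight of the support vectors in class $k$.

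**Squared residuals.** Let $\Theta=\mathbb R^p$ and let $R=(R_1,\dots,R_K)$ be real analytic, as it is for tanh networks. Suppose that $R$ has a zero and that $R(0)\ne0$. Let $\mathcal S$ be the compact set of zeros of minimum norm. If the Jacobian $DR(\theta)$ has full row rank at $\theta\in\mathcal S$, there is a unique $\nu(\theta)$ with $\alpha\theta+DR(\theta)^\top\nu(\theta)=0$. We then set

$$
c_k(\theta)=\tfrac14\,n_k\|\nu_k(\theta)\|^2.
$$

> **Theorem 3.3 (cube-root law).** Consider (P-SQ) as above, with an exact oracle and constant step $\eta$.
>
> (a) If $DR$ has full row rank on $\mathcal S$, then Assumption 1 holds and
> $$\lim_{t\to\infty}\frac{\gamma_{t,k}^3}{3\eta t}=c_k^\star,$$
> where $c^\star\neq0$ is the unique maximizer of $\sum_kc_k^{2/3}$ over the convex hull of $c(\mathcal S)$.
>
> (b) Without the rank condition, if Assumption 1 holds, then $\gamma_t/t^\kappa$ converges to a nonzero vector for some rational $\kappa\in(0,\frac12)$.

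The proof is in Appendix D. When all minimum-norm solutions give the same vector $c$, that vector is $c^\star$. We close this section with three remarks.

**Remark 3.1 (Inexact oracles).** The last two theorems are proved by computing $u^\star$ and $\varphi$, so they extend to the tolerances allowed in Theorem 3.1. For linear models with cross-entropy, $\varphi(\tau)^2\asymp\tau\log\tau$, and any fixed tolerance is allowed.

In general, a fixed tolerance $\varepsilon>0$ can erase the limit. Take $\Theta=\mathbb R^2$ and $C_k(\theta)=(\theta_k-1)^2$. The oracle may lower the first coordinate of the exact minimizer by $\sqrt{2\varepsilon/(\alpha+2\gamma_{t,1})}$. Then $\gamma_{t,1}\gtrsim t^{1/2}$ while $\gamma_{t,2}\asymp t^{1/3}$, although the problem is symmetric.

**Remark 3.2 (The selected classifier).** In Theorem 3.2, fix $\epsilon\in(0,1)$. Since $\|\gamma_t\|=t^{1/2+o(1)}$, only $o(t)$ indices $s\in[t/2,t]$ have $\max_kC_k(\theta_s)>t^{-(1-\epsilon)/2}$. At the others, every margin is at least $\frac{1-\epsilon}2\log t-O(1)$. Meanwhile, (C.2) gives $\frac12\|\theta_s\|^2\le(V(\mathbf 1)+o(1))(\frac12\log t)^{2/H}$. Thus the normalized margin tends to its maximum along a set of iterations of density one. Ordinary training with vanishing weight decay has the same limiting margin [7].

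**Remark 3.3 (Convex minimization).** Let $\psi$ be convex, definable and bounded below, with $M$-Lipschitz gradient and no minimizer. Then gradient descent with step $\eta\le1/M$ satisfies (4) for $q=-\psi$, and so converges in direction. Indeed, it is (1)–(2) with $\Theta=\Gamma=\mathbb R^K$, $F(\theta)=\langle\nabla\psi(\theta),\theta\rangle-\psi(\theta)$, $C=-\nabla\psi$ and $\theta_t=\gamma_t$. Its squared gradients are summable, so Lemma B.2 applies.

## 4 Algorithm

In practice, the oracle is replaced by a single gradient step. For convex losses, this does not change the limit. Replace (1) by

$$
\theta_t=\theta_{t-1}-\beta_t\nabla_\theta L(\theta_{t-1},\gamma_t),\qquad\beta_t=\frac1{\alpha+M\|\gamma_t\|_1}.\tag{5}
$$

> **Theorem 4.1.** Let Assumptions 1 and 2 hold with $\Theta=\mathbb R^p$ and $F=\frac\alpha2\|\cdot\|^2$. Let each $C_k$ be nonnegative and convex with $M$-Lipschitz gradient, and let $\inf_\theta\|C(\theta)\|=0$. Then the iteration (5), (2) satisfies (4) for every constant $\eta>0$, every $\theta_{-1}$ and every $\gamma_0\ge0$.

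The proof is in Appendix E. For linear and kernel models, the square-root and cube-root laws thus hold without an oracle and without a bound on the dual step size.

**Remark 4.1 (Adam).** Suppose that the dual variables of a zero-loss problem are updated by full-batch Adam, with rate $\eta'$ and stabilizer $\epsilon'>0$, and that the oracle is exact. Under Assumptions 1 and 2, every run with $C(\theta_t)\to0$ satisfies (4) with $\eta=\eta'/\epsilon'$ (Appendix B.3). This regime begins only once the losses are below $\epsilon'$.

## 5 Test error

We now ask whether the limit predicts test error. Let class $k$ consist of $n_k$ independent samples with features $x=(z,\sigma_k\xi)$ and nonzero targets $y$, such as one-hot labels. The pair $(z,y)$ has fixed dimension and an arbitrary fixed law $\mathbb P_k$ with finite second moments. The noise $\xi\sim\mathcal N(0,I_d)$ is independent of it, and $\sigma_k>0$ is fixed.

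Let $n=\sum_kn_k<d$. We fit $f_W(x)=W^\top x$ by (P-SQ), with one constraint per class. Let $\mathcal E_k$ be the test mean squared error on class $k$ of its solution, the minimum-norm interpolator.

> **Theorem 5.1.** Run dual ascent with constant step $\eta$, using either an exact oracle or (5). If $\min_kn_k\to\infty$ and $d-n\to\infty$, then, for every $k$,
> $$\lim_{t\to\infty}\frac{\gamma_{t,k}^3}t=\big(1+o_{\mathbb P}(1)\big)\,\frac{3\eta\alpha^2}{4(d-n)^2}\cdot\frac{n_k^2}{\sigma_k^4}\,\mathcal E_k.$$

The proof is in Appendix F. For balanced classes with equal noise, the test errors are asymptotically proportional to the cubed dual variables. In general, the classes should be compared through $\sigma_k^4\gamma_{t,k}^3/n_k^2$.

The correction matters. Take balanced classes, no features $z$, one-hot targets and distinct $\sigma_k$. Then $\mathcal E_k=1+\sigma_k^2\|W\|_F^2$ increases with $\sigma_k$, while $\mathcal E_k/\sigma_k^4$ decreases at least as fast as $\sigma_k^{-2}$. With probability tending to one, the limiting dual variables rank the classes in exactly the wrong order.

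**Remark 5.1 (Cross-entropy).** For linear models with $\|x\|\le B$ and almost surely separable data, Theorem 3.2 combines with the classical leave-one-out argument [8]. Fix a sample $i$ in class $k$ and let $a_i=\sum_ja_{ij}$. Consider the polyhedron defined by the margin constraints of the other samples. By the optimality conditions, the SVM is the projection of $\sum_ja_{ij}x_i(e_k-e_j)^\top$ onto it. The SVM trained without sample $i$ is the projection of $0$.

The two differ by at most $\sqrt2Ba_i$ in norm, so a leave-one-out mistake requires $2B^2a_i\ge1$. Averaging over the class gives

$$
\mathbb E[\mathrm{err}_k^-]\le\frac{2B^2}{\alpha\eta\,n_k}\ \mathbb E\Big[\lim_{t\to\infty}\frac{\gamma_{t,k}^2}{t\log t}\Big],
$$

where $\mathrm{err}_k^-$ is the class-$k$ error rate of the SVM trained with one fewer sample of that class.

## 6 Conclusion

We studied dual ascent when no Lagrange multiplier exists. Its iterates still have a limiting direction that depends only on the problem. Their squares measure margin sensitivity under cross-entropy. Their cubes measure residual sensitivity under the square loss, and test error in the model of Section 5.

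Our limits are taken in training time with the data fixed, and we give no rate for the error in (4). For non-convex models we use a minimization oracle, as does the theory in [1]. The experiments in [1] instead use stochastic gradient steps over a finite horizon, with $\alpha=0$ for boundary value problems. Our theorems describe the formulations behind those experiments and do not predict the runs themselves.

## A Related work

**Constrained learning.** Duality and generalization for non-convex constrained learning are studied in [1, 2], with recent extensions in [9, 10]. Dual variables are used as difficulty scores in [3, 4]. The sensitivity interpretation in this literature concerns optimal multipliers. We treat the complementary case in which there are none.

**Diverging gradient methods.** The closest work is [11], from which we take the comparison with a regularization path. It shows that if gradient descent on a convex function converges in direction, so does that path. It proves the converse for linear classification risks. Directional convergence is also known for logistic regression [12] and for gradient flow on homogeneous definable networks [13]. The use of definability for this purpose follows [13]. Pazy's theorem [14] identifies the direction of a nonexpansive iteration when it diverges at linear speed, whereas our applications diverge sublinearly.

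Theorem 3.1 needs no classification structure, homogeneity or smoothness, and it gives the growth as well as the direction. It can be viewed as a convex, o-minimal version of the gradient conjecture at infinity. That question is studied for semialgebraic functions in [15], and convexity alone does not suffice [16]. Controlling the distance to an approximate trajectory by monotonicity is a classical device [17].

**Penalties and test error.** The leading term in (C.2) reflects the known link between weak regularization and maximum margins [7]. Theorem 3.2 depends on variations of the dual function that are smaller by a factor $\log r$. Expansion (D.1) is the classical quadratic-penalty expansion [18], here for a possibly non-unique solution.

Leave-one-out bounds in terms of SVM coefficients are classical [8]. A sharp high-probability bound in terms of their total, for binary labels, is proved in [19]. The statistical step in Theorem 5.1 is a classwise relative of generalized cross-validation [20]. Our contribution there is to show that dual ascent computes this statistic, and with which bias.

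## B Proof of Theorem 3.1

### B.1 The regularization path

**Lemma B.1.** Under Assumptions 1 and 2, the maximizer defining $Q(r)$ is unique and equals $r\,u(r)$ with $\|u(r)\|=1$. For some $r_0>0$, the functions $Q$ and $u$ are $C^1$ near $[r_0,\infty)$, and $Q'$ is positive and nonincreasing there. Moreover, $u(r)$ converges, $r\,u'(r)\to0$, and

$$
q(\gamma)\le Q(r)+Q'(r)\,\langle u(r),\gamma-r\,u(r)\rangle\qquad(\gamma\in\Gamma,\ r\ge r_0).\tag{B.1}
$$

*Proof.* As an infimum of affine functions, $q$ is concave and upper semicontinuous, so a maximizer exists. A maximizer of norm less than $r$ would be a local, hence global, maximizer of $q$, contradicting Assumption 1. Two distinct maximizers would have a midpoint of this kind. This proves the first claim and shows that $Q$ is strictly increasing. Since $Q$ is also concave, its derivative is positive and nonincreasing wherever it exists.

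The functions $Q$ and $u$ are definable, so they are eventually $C^1$, and the bounded function $u$ converges. Each $r\,u_k'(r)$ is definable and therefore has a limit. A nonzero limit would make $|u_k|$ grow at least logarithmically, so the limit is zero.

Finally, let $\bar\gamma=r\,u(r)$ and $\gamma^h=\bar\gamma+h(\gamma-\bar\gamma)$ for $h\in(0,1)$. Then

$$
Q(r)+h\big(q(\gamma)-Q(r)\big)\le q(\gamma^h)\le Q(\|\gamma^h\|)=Q(r)+hQ'(r)\langle u(r),\gamma-\bar\gamma\rangle+o(h).
$$

Letting $h\downarrow0$ gives (B.1). ∎

### B.2 Tracking the path

Let $(\theta_t)$ be any sequence in $\Theta$, and let $(\gamma_t)$ follow (2). Define

$$
g_t=C(\theta_t),\qquad r_t=\varphi(\tau_t),\qquad\bar\gamma_t=r_tu(r_t),\qquad v_t=Q'(r_t)u(r_t),
$$

$$
\delta_t=L(\theta_t,\gamma_t)-Q(r_t)-\langle v_t,\gamma_t-\bar\gamma_t\rangle,\qquad Z_t=r_t+\max_{s\le t}\|\gamma_s\|.
$$

By (B.1), the oracle condition (1) implies $\delta_t\le\varepsilon_t$.

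**Lemma B.2.** Let Assumptions 1 and 2 hold, let $(\eta_t)$ be bounded and let $\tau_t\to\infty$. If

$$
\sum_{s<t}\big(\eta_s\delta_s+\eta_s^2\|g_s\|^2\big)\le o(Z_t^2),\tag{B.2}
$$

then (4) holds.

*Proof.* We first show that the path nearly follows the ascent direction $v_t$. Let $e_t=\bar\gamma_{t+1}-\bar\gamma_t-\eta_tv_t$, so that

$$
e_t=\big(r_{t+1}-r_t-\eta_tQ'(r_t)\big)u(r_t)+r_{t+1}\big(u(r_{t+1})-u(r_t)\big).
$$

Since $Q'$ is nonincreasing, (3) gives $\eta_tQ'(r_{t+1})\le r_{t+1}-r_t\le\eta_tQ'(r_t)$. Hence

$$
\|e_t\|\le\eta_t\big(Q'(r_t)-Q'(r_{t+1})\big)+\frac{r_{t+1}}{r_t}\int_{r_t}^{r_{t+1}}r\|u'(r)\|\,dr.
$$

The first terms have a finite sum, the ratios $r_{t+1}/r_t$ are bounded, and $r\,u'(r)\to0$. It follows that

$$
\sum_{s<t}\|e_s\|=o(r_t),\qquad\sum_{s<t}\eta_s\|v_s\|\le r_t+O(1),\qquad\sum_{s<t}\eta_s^2\|v_s\|^2=O(r_t).\tag{B.3}
$$

Next, $\langle g_t,\gamma_t-\bar\gamma_t\rangle=L(\theta_t,\gamma_t)-L(\theta_t,\bar\gamma_t)$ and $L(\theta_t,\bar\gamma_t)\ge Q(r_t)$. Therefore

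$$
\langle g_t-v_t,\gamma_t-\bar\gamma_t\rangle\le\delta_t.
$$

Let $d_t=\|\gamma_t-\bar\gamma_t\|$ and $\tilde d_t=\|\gamma_t-\bar\gamma_t+\eta_t(g_t-v_t)\|$. Expanding the square gives

$$
\tilde d_t^{\,2}\le d_t^2+2\eta_t\delta_t+2\eta_t^2\big(\|g_t\|^2+\|v_t\|^2\big).
$$

The projection is nonexpansive and fixes $\bar\gamma_{t+1}$, so $d_{t+1}\le\tilde d_t+\|e_t\|$. This implies $d_{t+1}^2\le\tilde d_t^{\,2}+2d_{t+1}\|e_t\|$. Summing, and using $d_s\le Z_t$ for $s\le t$, we obtain

$$
d_t^2\le d_0^2+2\sum_{s<t}\big(\eta_s\delta_s+\eta_s^2\|g_s\|^2+\eta_s^2\|v_s\|^2\big)+2Z_t\sum_{s<t}\|e_s\|\le o(Z_t^2).
$$

Since $Z_t$ increases to infinity, $\max_{s\le t}d_s=o(Z_t)$. Thus $Z_t\le2r_t+o(Z_t)$, which gives $Z_t=O(r_t)$ and $d_t=o(r_t)$. As $\bar\gamma_t/r_t\to u^\star$, this proves (4). ∎

### B.3 Conclusion of the proof

We verify (B.2). By hypothesis, $\sum_{s<t}\eta_s\delta_s\le o(r_t^2)$. In case (b), $\sum_s\eta_s^2\|g_s\|^2$ is finite, which completes that case.

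In case (a), the losses may be unbounded. However, $F$ is bounded below and $q$ grows at most linearly. So there is a constant $c_0$ such that

$$
\gamma_{s,k}\,g_{s,k}\le q(\gamma_s)+\varepsilon_s-\inf F\le c_0Z_t\qquad(s\le t).
$$

Fix $k$ and a level $h>0$. The steps with $\gamma_{s,k}<h$ form an initial segment. Their increments $\eta g_{s,k}$ have a finite sum, and therefore a finite sum of squares. At every other step, $g_{s,k}\le c_0Z_t/h$. Since $\sum_{s<t}\eta g_{s,k}\le Z_t$,

$$
\sum_{s<t}\eta^2g_{s,k}^2\le O_h(1)+\eta c_0Z_t^2/h.
$$

As $h$ is arbitrary, the left side is $o(Z_t^2)$. ∎

*Proof of Remark 4.1.* Let $\tilde\gamma_t$ be the Adam iterates, and let $\gamma_t=\tilde\gamma_0+\eta\sum_{s<t}g_s$. Since $g_t\to0$, each coordinate of the Adam increment is $\eta(1+o(1))$ times an exponential moving average of the nonnegative $g_{s,k}$. The partial sums of these averages differ from those of $g_{s,k}$ by $O(1)$. Hence $\|\tilde\gamma_t-\gamma_t\|=o(Z_t)$.

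Applying (B.1) at $\tilde\gamma_t$ gives $\delta_t\le\langle g_t-v_t,\gamma_t-\tilde\gamma_t\rangle$. Moreover, $\sum_{s<t}\eta(\|g_s\|+\|v_s\|)=O(Z_t)$ and $(g_t)$ is bounded. So (B.2) holds, and (4) follows for both sequences. ∎

## C Proof of Theorem 3.2

Write $s=\log r$ and $\Lambda=2V(\mathbf 1)/H$. All the data are definable in $\mathbb R_{\rm an,exp}$.

The function $V$ is nondecreasing and satisfies $V(\lambda b)=\lambda^{2/H}V(b)$. Thus $b'\le(1+h)b$ implies $V(b')\le(1+h)^{2/H}V(b)$, so $V$ is locally Lipschitz on the open positive orthant. Also $V(\mathbf 1)>0$, because the margins are continuous and vanish at the origin. Since each $\ell_k$ is nonincreasing,

$$
q(\gamma)\le\alpha V(b)+\sum_k\gamma_k\ell_k(b)\qquad(b>0,\ \gamma\ge0).\tag{C.1}
$$

### C.1 Growth

Taking $b=s\mathbf 1$ in (C.1) gives $Q(r)\le\alpha V(\mathbf 1)s^{2/H}+O(1)$.

Now fix $z\in\mathbb R^K$ with positive entries. Let $\theta$ minimize $L(\cdot,rz)$; it exists by coercivity. Then $rz_kC_k(\theta)\le q(rz)=O(s^{2/H})$ for every $k$. So all margins of $\theta$ are at least $s-O(\log s)$, and $q(rz)\ge\alpha V(\mathbf 1)(s-O(\log s))^{2/H}$. Taking $\|z\|=1$ yields

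$$
Q(r)\sim\alpha V(\mathbf 1)\,s^{2/H}.\tag{C.2}
$$

In particular, $q$ is unbounded above, and Assumption 1 holds.

The definable function $rQ'(r)/s^{2/H-1}$ has a limit. By l'Hôpital's rule and (C.2), this limit must be $\alpha\Lambda$:

$$
Q'(r)\sim\alpha\Lambda\,s^{2/H-1}/r.\tag{C.3}
$$

Integrating (3) gives

$$
\tau=\int_{r_0}^{\varphi(\tau)}\frac{dr}{Q'(r)}\sim\frac{\varphi(\tau)^2}{2\alpha\Lambda(\log\varphi(\tau))^{2/H-1}}.
$$

Hence $\varphi(\tau)^2\sim2\alpha\Lambda\tau(\frac12\log\tau)^{2/H-1}$. By Theorem 3.1(a), the limits in Theorem 3.2 exist and equal $A_k=\Lambda(u_k^\star)^2$. Their sum is $\Lambda$.

### C.2 Direction

For $c\in\mathbb R^K$, define $(Ec)_{ij}=c_{y_i}$. We must prove that $A\in E^\top\partial V(\mathbf 1)$. Recall from [6] that

$$
V^\circ(\mathbf 1;w):=\limsup_{b\to\mathbf 1,\,h\downarrow0}\frac{V(b+hw)-V(b)}h=\max_{a\in\partial V(\mathbf 1)}\langle a,w\rangle.
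$$

The next lemma says that multiplying a class weight by $e^{c_k}$ can be offset by adding $c_k$ to the margins of that class. Products and exponentials of vectors are coordinatewise.

**Lemma C.1.** For every $z>0$ and $c\in\mathbb R^K$,

$$
\limsup_{r\to\infty}\frac{q(rze^c)-q(rz)}{\alpha s^{2/H-1}}\le V^\circ(\mathbf 1;Ec).
$$

*Proof.* Let $\theta$ minimize $L(\cdot,rz)$, and set $b_{ij}=\min\{m_{ij}(\theta),s+\sqrt s\}$. By the margin bound in Section C.1, $b/s\to\mathbf 1$. Since $b\le m(\theta)$,

$$
q(rz)\ge\alpha V(b)+\sum_krz_kC_k(\theta).
$$

Let $\omega_i=\sum_je^{-m_{ij}(\theta)}\le r^{-1+o(1)}$. We have $\sum_je^{-b_{ij}}\le\omega_i+Ke^{-s-\sqrt s}$. Using $\log(1+x)\le x\le\log(1+x)+x^2$ for $x\ge0$, we get

$$
\ell_k(b+Ec)\le\frac{e^{-c_k}}{n_k}\sum_{i:y_i=k}\sum_je^{-b_{ij}}\le e^{-c_k}\Big(C_k(\theta)+O\big(e^{-s-\sqrt s}\big)\Big).
$$

Apply (C.1) with $\gamma=rze^c$ and targets $b+Ec$, and subtract the lower bound on $q(rz)$:

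$$
q(rze^c)-q(rz)\le\alpha s^{2/H}\Big[V\Big(\frac bs+\frac{Ec}s\Big)-V\Big(\frac bs\Big)\Big]+O\big(e^{-\sqrt s}\big).
$$

The claim follows from the definition of $V^\circ$ with $h=1/s$. ∎

Fix $c\in\mathbb R^K$ and $h>0$, and take $z=(u^\star+h\mathbf 1)e^{-c}$. For large $r$, we have $rze^c\ge r\,u(r)$. Since $q$ is nondecreasing,

$$
q(rze^c)-q(rz)\ge Q(r)-Q(r\|z\|)=\alpha s^{2/H-1}\big(-\Lambda\log\|z\|+o(1)\big),
$$

where the equality follows from (C.3). Applying Lemma C.1 and letting $h\downarrow0$ gives

$$
-\frac\Lambda2\log\sum_k(u_k^\star)^2e^{-2c_k}\le V^\circ(\mathbf 1;Ec).
$$

Replace $c$ by $\epsilon c$, divide by $\epsilon$ and let $\epsilon\downarrow0$. We obtain $\langle A,c\rangle\le V^\circ(\mathbf 1;Ec)$ for all $c$. The right side is the support function of the compact convex set $E^\top\partial V(\mathbf 1)$, so that set contains $A$. ∎

## D Proof of Theorem 3.3

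Let $P^\star$ be the value of $F$ on $\mathcal S$. Since $q\le P^\star$, every Lagrangian minimizer lies in the ball $\{F\le P^\star\}$. Restricting $\Theta$ to this ball changes neither $q$ nor the algorithm. It makes the problem definable in $\mathbb R_{\rm an}$, the structure generated by restricted analytic functions.

For $z>0$, minimizers of $L(\cdot,rz)$ satisfy $C=O(1/r)$. Their limit points as $r\to\infty$ therefore lie in $\mathcal S$. In particular, $Q(r)\to P^\star$.

**Part (b).** Under Assumption 1, $P^\star-Q(r)$ is positive and tends to zero. Every such function definable in $\mathbb R_{\rm an}$ is asymptotic to $Br^{-\beta}$ for some $B>0$ and rational $\beta>0$ [5]. The function $r^{\beta+1}Q'(r)$ has a limit, which equals $B\beta$ by l'Hôpital's rule. Integrating (3) gives

$$
\varphi(\tau)^{\beta+2}\sim B\beta(\beta+2)\tau.
$$

Theorem 3.1(a) proves the claim with $\kappa=1/(\beta+2)$.

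**Part (a).** Let $\mathcal K$ be the convex hull of $c(\mathcal S)$. It is compact, because $c$ is continuous. It does not contain $0$, because $c\ge0$ and $\nu\ne0$ on $\mathcal S$. We first show that, for $z>0$,

$$
\lim_{r\to\infty}r\big(P^\star-q(rz)\big)=G(z):=\max_{c\in\mathcal K}\sum_k\frac{c_k}{z_k}.\tag{D.1}
$$

For the lower bound, fix $\theta^\star\in\mathcal S$ and write $\nu=\nu(\theta^\star)$. By the rank condition, there is $w$ with $DR_k(\theta^\star)w=n_k\nu_k/(2z_k)$ for all $k$. Taylor expansion gives

$$
L(\theta^\star+w/r,\,rz)=P^\star-\frac1r\sum_k\frac{c_k(\theta^\star)}{z_k}+o(1/r).
$$

Maximizing over $\theta^\star$ proves the lower bound.

For the upper bound, let $\theta_r$ minimize $L(\cdot,rz)$. Every sequence $r\to\infty$ has a subsequence along which $\theta_r\to\theta^\star\in\mathcal S$. Again write $\nu=\nu(\theta^\star)$. By the implicit function theorem, $R$ has zeros $\theta_r'$ with $\|\theta_r'-\theta_r\|=O(\|R(\theta_r)\|)$. The gradient of $F+\langle\nu,R\rangle$ vanishes at $\theta^\star$, and $F(\theta_r')\ge P^\star$. Hence

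$$
F(\theta_r)+\langle\nu,R(\theta_r)\rangle\ge P^\star-o(\|R(\theta_r)\|).
$$

Writing $x_k=\|R_k(\theta_r)\|$ and minimizing over each $x_k$, we get

$$
q(rz)\ge P^\star+\sum_k\Big(\frac{rz_k}{n_k}x_k^2-(\|\nu_k\|+o(1))\,x_k\Big)\ge P^\star-\frac1r\Big(\sum_k\frac{c_k(\theta^\star)}{z_k}+o(1)\Big).
$$

This proves (D.1). Since $G>0$ and $q$ is nondecreasing, $q<P^\star$ everywhere. So Assumption 1 holds.

We now optimize over directions. For $0\ne c\ge0$ and $z\ge0$ with $\|z\|\le1$, Hölder's inequality gives

$$
\sum_{k:c_k>0}\frac{c_k}{z_k}\ge\Big(\sum_kc_k^{2/3}\Big)^{3/2},\tag{D.2}
$$

with equality exactly when $z=c^{1/3}/\|c^{1/3}\|$. The maximizer $c^\star$ is unique by strict concavity. Let $B=\big(\sum_k(c^\star_k)^{2/3}\big)^{3/2}$.

The sum in (D.1) is convex in $z$ and linear in $c$, and $\mathcal K$ is compact and convex. The minimax theorem and (D.2) therefore give

$$
\limsup_{r\to\infty}r\big(P^\star-Q(r)\big)\le\inf_{z>0,\ \|z\|\le1}G(z)=B.
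$$

Conversely, for $h>0$ and large $r$, monotonicity gives $Q(r)\le q(r(u^\star+h\mathbf 1))$. Applying (D.1) and letting $h\downarrow0$,

$$
\liminf_{r\to\infty}r\big(P^\star-Q(r)\big)\ge\sum_{k:c_k^\star>0}\frac{c_k^\star}{u_k^\star}\ge B.
$$

Thus equality holds throughout. We conclude that $P^\star-Q(r)\sim B/r$ and $u^\star=(c^\star/B)^{1/3}$. The computation in part (b), with $\beta=1$, gives $\varphi(\tau)^3\sim3B\tau$. Theorem 3.1(a) completes the proof. ∎

## E Proof of Theorem 4.1

We verify (B.2). The function $L(\cdot,\gamma_s)$ is $\alpha$-strongly convex with $(1/\beta_s)$-Lipschitz gradient. The standard inequality for one gradient step gives, for every $w$,

$$
2\beta_s\big(L(\theta_s,\gamma_s)-L(w,\gamma_s)\big)\le(1-\alpha\beta_s)\|\theta_{s-1}-w\|^2-\|\theta_s-w\|^2.\tag{E.1}
$$

Also $Q(r)\le F(\theta)+r\|C(\theta)\|$ for every $\theta$, so $Q(r)=o(r)$.

**Size of the iterates.** Fix $t$, and let $w$ minimize $L(\cdot,\gamma_t)$. Then $\|w\|^2\le2Q(Z_t)/\alpha$. For $s\le t$, we have $L(w,\gamma_s)\le L(w,\gamma_t)\le Q(Z_t)$. Since $L\ge0$, induction on (E.1) gives

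$$
\|\theta_s-w\|^2\le\max\big\{\|\theta_{-1}-w\|^2,\ 2Q(Z_t)/\alpha\big\}.
$$

Hence $\max_{s\le t}\|\theta_s\|^2=o(Z_t)$. The losses grow at most quadratically, so $\max_{s\le t}\|g_s\|=o(Z_t)$. As $\sum_{s<t}\eta\|g_s\|=O(Z_t)$, we obtain $\sum_{s<t}\eta^2\|g_s\|^2=o(Z_t^2)$.

**A comparison sequence.** Let $w(r)$ minimize $L(\cdot,r\,u(r))$. This curve is definable, so after increasing $r_0$ its coordinates are monotone. Put $w_s=w(r_s)$ and $w_{-1}=w_0$.

For $h\in(0,1)$, let $w^h$ minimize the Lagrangian at $\gamma^h=\bar\gamma_s+h(\gamma_s-\bar\gamma_s)$. Using $L(w^h,\bar\gamma_s)\ge Q(r_s)$ and then (B.1),

$$
Q(r_s)+h\langle C(w^h),\gamma_s-\bar\gamma_s\rangle\le q(\gamma^h)\le Q(r_s)+h\langle v_s,\gamma_s-\bar\gamma_s\rangle.
$$

Strong convexity gives $w^h\to w_s$ as $h\downarrow0$. Therefore $L(w_s,\gamma_s)\le Q(r_s)+\langle v_s,\gamma_s-\bar\gamma_s\rangle$. With (E.1), this yields

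$$
\delta_s\le L(\theta_s,\gamma_s)-L(w_s,\gamma_s)\le\frac{\|\theta_{s-1}-w_s\|^2-\|\theta_s-w_s\|^2}{2\beta_s}.
$$

**Summation.** Let $D$ be the largest norm of $\theta_s$ or $w_s$ for $-1\le s\le t$. Since $\|w_s\|^2\le2Q(r_s)/\alpha$, we have $D^2=o(Z_t)$. Let $x_s=\|\theta_s-w_s\|^2\le4D^2$. Then

$$
\|\theta_{s-1}-w_s\|^2\le x_{s-1}+4D\|w_s-w_{s-1}\|.
$$

Monotonicity of the coordinates gives $\sum_{s\le t}\|w_s-w_{s-1}\|\le\|w_t-w_0\|_1=O(D)$. The sequence $1/\beta_s$ is nondecreasing, so summation by parts gives

$$
\sum_{s<t}\delta_s\le O(D^2/\beta_t)=o(Z_t^2).
$$

Lemma B.2 completes the proof. ∎

## F Proof of Theorem 5.1

Write the data matrix as $X=[Z,\ \Sigma\Xi]$. Here $\Sigma$ is diagonal with the noise levels of the samples, and $\Xi$ is an $n\times d$ standard Gaussian matrix. Let $Y$ be the target matrix, $S=\Xi\Xi^\top$ and $\Delta=d-n$. Let $\Pi_k$ be the coordinate projection onto the samples of class $k$.

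Almost surely, $X$ has full row rank. The minimum-norm interpolator is $W=X^\top N$ with $N=(XX^\top)^{-1}Y$, and its multiplier is $\nu=-\alpha N$. Theorems 3.3(a) and 4.1 give

$$
\lim_{t\to\infty}\gamma_{t,k}^3/t=\tfrac34\,\eta\alpha^2n_k\|\Pi_kN\|_F^2.\tag{F.1}
$$

**Lemma F.1.** Let $\mathcal U\subseteq\mathbb R^n$ be a subspace of bounded dimension that is independent of $\Xi$. Uniformly over $h\in\mathcal U$,

$$
h^\top S^{-1}h=(1+o_{\mathbb P}(1))\frac{\|h\|^2}\Delta,\qquad\|\Pi_kS^{-1}h\|^2=\frac{1+o_{\mathbb P}(1)}{\Delta^2}\Big(\|\Pi_kh\|^2+\frac{n_k}\Delta\|h\|^2\Big).
$$

*Proof.* First fix a unit vector $h$. We use the classical representation

$$
S^{-1}h\overset{\rm law}=\frac1{\chi^2_{\Delta+1}}\Big(h+\frac g{\sqrt{\chi^2_{\Delta+2}}}\Big),\qquad g\sim\mathcal N(0,I-hh^\top),
$$

with independent variables on the right.

To see it, rotate so that $h=e_1$, and regress the first row of $\Xi$ on the others. By block inversion, $S^{-1}e_1$ is $(1,-b)$ divided by the squared residual, where $b$ is the coefficient vector. The squared residual has law $\chi^2_{\Delta+1}$ and is independent of $b$. Given the Gram matrix $S'$ of the other rows, $b\sim\mathcal N(0,S'^{-1})$. So $b$ is rotation invariant, and the residual identity applied to $S'$ shows that $\|b\|^2$ has the law of $\|g\|^2/\chi^2_{\Delta+2}$.

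Both chi-squared variables are $\Delta(1+o_{\mathbb P}(1))$, and $\|\Pi_kg\|^2=n_k(1+o_{\mathbb P}(1))$. The cross term satisfies

$$
\frac{|\langle\Pi_kh,g\rangle|}{\sqrt\Delta}=O_{\mathbb P}\Big(\frac{\|\Pi_kh\|}{\sqrt\Delta}\Big)=O_{\mathbb P}\big(n_k^{-1/2}\big)\Big(\|\Pi_kh\|^2+\frac{n_k}\Delta\Big).
$$

This proves both estimates for fixed $h$, with error probabilities that do not depend on $h$.

Each estimate compares a random quadratic form with a positive definite form that does not depend on $\Xi$. Condition on $\mathcal U$ and choose a basis that is orthonormal for the latter form. Apply the estimate to the basis vectors and their pairwise sums. Polarization then gives uniformity, since the dimension is bounded. ∎

Split $W$ into the blocks $W_1=Z^\top N$ and $W_2=\Xi^\top\Sigma N$. Let $U=\Sigma^{-1}(Y-ZW_1)$. Interpolation gives

$$
\Sigma N=S^{-1}U,\qquad\|W_2\|_F^2=\operatorname{tr}(U^\top S^{-1}U).
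$$

Although $U$ depends on $\Xi$, its columns lie in the column span of $\Sigma^{-1}[Y,Z]$, which does not. Applying both parts of Lemma F.1 to these columns,

$$
\|\Pi_kN\|_F^2=(1+o_{\mathbb P}(1))\frac{n_k}{\sigma_k^4\Delta^2}\Big(\frac1{n_k}\sum_{i\text{ in class }k}\|y_i-W_1^\top z_i\|^2+\sigma_k^2\|W_2\|_F^2\Big).
$$

The samples $(z_i,y_i)$ of class $k$ lie almost surely in the range of their population second-moment matrix. By the law of large numbers, the empirical and population matrices therefore agree, as quadratic forms, up to a factor $1+o_{\mathbb P}(1)$. This holds uniformly, so it applies to the data-dependent $W_1$. The expression in parentheses is thus $1+o_{\mathbb P}(1)$ times

$$
\mathbb E_{\mathbb P_k}\|y-W_1^\top z\|^2+\sigma_k^2\|W_2\|_F^2=\mathcal E_k.
$$

Substituting into (F.1) proves the theorem. ∎
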